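# Best-of-∞: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adaptive majority vote of Komiyama, Oba and Oyamada (2025), which samples answers from a large language model (LLM) until a Bayes factor reaches a threshold or a budget runs out. Their main theorem says that the output converges almost surely to the most probable answer as the threshold and the budget grow. We prove it by bounding the expected number of misleading rounds with a geometric series. The argument takes a few lines and calls on no concentration inequality, law of large numbers, or martingale theorem. It extends to countably many answers. The identity behind it also gives a short proof of their stopping-time theorem, with explicit constants.

## 1 Introduction

LLMs often answer reasoning problems more reliably when they are queried several times and the most frequent answer is kept (Wang et al., 2023). With unlimited queries, this vote selects the mode of the model's answer distribution. Komiyama et al. (2025) call this limit best-of-∞. They approximate it by a procedure that stops when a Bayes factor reaches $B$ or the number of samples reaches $N_{\max}$. Their Theorem 1 states that the procedure is consistent as $N_{\max},B\to\infty$.

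Their proof first shows that every answer probability is estimated accurately. It fixes a failure level $\delta$, applies Hoeffding's inequality to each frequency, and finds a round $N_0(\delta)$ after which all frequencies are likely to stay within a tolerance. It then maximizes the Bayes factor over all possible histories up to that round, and lets $\delta\to0$. The strong law of large numbers would shorten this argument, but only by taking over all of its probabilistic work.

We avoid estimating the probabilities at all. A vote can fail only at a round where some rival has at least as many votes as the mode, and we count these rounds directly (Section 2). The count is dominated by a classical square-root weight whose mean can be computed exactly, so Hoeffding's inequality and the tolerance are not needed. We choose the thresholds along the realized sequence of answers, which removes $\delta$, $N_0(\delta)$, and the maximum over histories. The almost-sure statement comes out directly.

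Finally, a second choice of weight proves the stopping-time bound of the same paper (Section 3). Appendix A reviews earlier work and credits the ideas we use.

## 2 Best-of-∞ with adaptive sampling

Fix a problem. The generated answers $Y_1,Y_2,\dots$ are independent, and each equals $j\in\{1,\dots,s\}$ with probability $p_j$. This covers an ensemble that picks an LLM at random for each generation, in which case $p$ is the mixture distribution.

Let $N_j(n)$ be the number of times answer $j$ appears in the first $n$ rounds, and let $s(n)$ be the number of distinct answers seen. A *leader* is an answer with the largest count.

> **Algorithm 1** (Komiyama et al., 2025). Inputs: budget $N_{\max}$, threshold $B>0$, concentration parameter $\alpha>0$.
>
> 1. Draw $Y_n$ for $n=1,2,\dots$, stopping as soon as $n=N_{\max}$ or $\mathrm{BF}(n)\ge B$.
> 2. Return a leader, with any rule for ties.

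To define the Bayes factor, take a Dirichlet vector $X$ with one coordinate of parameter $N_j(n)+c$ for each observed answer $j$, and one more coordinate $X_0$ of parameter $\alpha$. The original definition has $c=0$ and the original experiments have $c=1$. We allow both. Let $P(n)$ be the probability, given the data, that a fixed leader has the largest coordinate of $X$. Then

$$
\mathrm{BF}(n)=s(n)\,\frac{P(n)}{1-P(n)}<\infty. \tag{1}
$$

The value is finite because the Dirichlet density is positive on the open simplex. The event $X_0>1/2$ therefore has positive probability, and $P(n)<1$.

We need one identity. For $j\ne1$ and $u,v>0$,

$$
\mathbb E\bigl[u^{N_1(n)}v^{N_j(n)}\bigr]=(1-p_1-p_j+p_1u+p_jv)^n. \tag{2}
$$

Indeed, the quantity in brackets is a product of $n$ independent factors. Each is $u$ with probability $p_1$, $v$ with probability $p_j$, and $1$ otherwise.

In the following theorem, the runs for all values of $(N_{\max},B)$ read the same sequence $Y_1,Y_2,\dots$.

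**Theorem 1** (Consistency). *Suppose that $p_1>p_2\ge\dots\ge p_s>0$. With probability one, there are finite numbers $N^*$ and $B^*$ such that Algorithm 1 returns answer $1$ whenever $N_{\max}>N^*$ and $B>B^*$. In particular, its output converges almost surely to the best-of-∞ answer as $N_{\max},B\to\infty$.*

*Proof.* Call round $n\ge1$ *misleading* if $N_j(n)\ge N_1(n)$ for some $j\ne1$, and let $M$ be the set of misleading rounds. For such $n$ and $j$, the weight $(p_1/p_j)^{(N_j(n)-N_1(n))/2}$ is at least $1$. Sum these weights over all $n$ and $j$, and apply (2) with $v=1/u=\sqrt{p_1/p_j}$:

$$
\mathbb E|M|\;\le\;\sum_{j=2}^{s}\sum_{n=1}^{\infty}\Bigl(1-\bigl(\sqrt{p_1}-\sqrt{p_j}\bigr)^2\Bigr)^{n}\;<\;\infty .
$$

Hence $M$ is almost surely finite, and so are $N^*=\max M$ and $B^*=\max_{n\in M}\mathrm{BF}(n)$, where an empty maximum is $0$. If $N_{\max}>N^*$ and $B>B^*$, neither stopping condition holds at any round in $M$. The algorithm thus stops outside $M$, where answer $1$ is the only leader. ∎

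No relation between the growth of $N_{\max}$ and $B$ is required. By bounded convergence, the probability of returning answer $1$ also tends to one. Applying the theorem to each problem of a finite benchmark shows that the accuracy converges almost surely to the best-of-∞ accuracy.

**Remark 1** (Other stopping statistics). The proof uses nothing about $\mathrm{BF}(n)$ except that it is finite. It therefore applies to any real-valued statistic, even a randomized one. Examples are the posterior odds of the Beta rule of Aggarwal et al. (2023), and the exact ratio of marginal likelihoods that (1) approximates, provided its denominator is positive.

**Remark 2** (Infinitely many answers). Theorem 1 also holds for countably infinite support with $p_1>p_j$ for all $j\neq1$, a setting that the Dirichlet process prior is meant to allow. Choose $k$ with $\sum_{j>k}p_j<p_1$. In the definition of $M$ only, treat all answers beyond $k$ as a single rival. The same sum shows that $M$ is almost surely finite. Outside $M$, answer $1$ beats the pooled rival and hence each of its members, so the rest of the proof is unchanged.

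**Remark 3** (The counting step is necessary). Suppose that ties are broken against answer $1$. Then the conclusion of Theorem 1 implies that $M$ is almost surely finite. To see this, take $N_{\max}=n>N^*$ and let $B$ exceed $B^*,\mathrm{BF}(1),\dots,\mathrm{BF}(n)$. The algorithm stops at round $n$ and returns $1$, so $n\notin M$. Every proof of the theorem must therefore establish the fact that our geometric series gives.

## 3 Stopping time

Let $\tau$ be the round at which Algorithm 1 stops. The next theorem is an explicit form of Theorem 2 of Komiyama et al. (2025). Appendix B derives it from (2).

**Theorem 2** (Finite-time stopping). *In the setting of Theorem 1, let $s\ge2$ and $\Delta=p_1-p_2$. For all $N_{\max}$, $B$, and $n\ge1$,*

$$
\mathbb P[\tau>n]\le (B+1)(2s+2^{\alpha})\,e^{-n\Delta^2/4}.
$$

*Consequently, for fixed $\alpha$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

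$$
\tau\le\left\lceil\frac{4}{\Delta^2}\log\frac{(B+1)(2s+2^\alpha)}{\delta}\right\rceil
=O\!\left(\frac{\log\bigl(s\max(B,1/\delta)\bigr)}{\Delta^2}\right).
$$

The original proof treats the data and the posterior separately. It uses Hoeffding's inequality, Pinsker's inequality, and a Beta tail lemma obtained from integration by parts and Stirling's formula. Here a single weight controls both the data and the posterior, and none of these tools is needed.

## 4 Conclusion

Adaptive majority voting is consistent because only finitely many rounds are misleading, and large enough parameters prevent stopping at any of them. Identity (2) proves this finiteness in one line. With a different weight, the same identity bounds the number of samples that the procedure uses.

## Appendix A. Related work

**Consistency of the Bayes factor rule.** The closest work is Komiyama et al. (2025), whose Appendix C contains the only earlier proofs of Theorems 1 and 2 that we know. The algorithm and both theorems are theirs. So is the observation that a finite Bayes factor lets a large threshold rule out early stopping. Our contribution is the shorter derivation, together with the explicit constants and the extensions in Remarks 1 and 2.

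**Voting with a fixed number of samples.** Dominating an indicator by an exponential weight is the method of Chernoff (1952), and the square-root choice produces the coefficient of Bhattacharyya (1943). The resulting error exponent for majority voting is known. Arnal et al. (2024, Theorem 1) obtain it by the method of types. Feng et al. (2025, Theorem 1) and Li and Long (2026, Proposition 5) give versions for LLM answers. Feng et al. also pool rare answers, as we do in Remark 2. These results concern a fixed sample size, and our proofs do not invoke them.

**Classical arguments.** Passing from a finite expected count to an almost surely finite count is the usual proof of the first Borel–Cantelli lemma. Transferring an almost-sure limit to a random sample size, path by path, is standard in sequential analysis (Gut, 2009, Chapter 1). Bounding Dirichlet tails through independent Gamma variables, as in Appendix B, is also a standard device.

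**Other stopping rules.** Aggarwal et al. (2023) introduced Dirichlet and Beta stopping for LLM voting. Jain et al. (2022) and Ota et al. (2026) use martingales to certify a mode at a prescribed error level. Huang et al. (2026) find asymptotic stopping times under informative priors. These works analyze rules different from Algorithm 1.

## Appendix B. Proof of Theorem 2

We use two textbook facts. A Dirichlet vector with parameters $(a_j)$ has the law of $(G_j/\sum_iG_i)_j$, where the $G_j$ are independent Gamma variables with shape $a_j$ and scale $1$. Also, $\mathbb E\,e^{\lambda G_j}=(1-\lambda)^{-a_j}$ for $\lambda<1$.

*Proof of Theorem 2.* Fix $n$ and put $t=\Delta/2\le1/2$. Let $a_0=\alpha$, let $a_j=N_j(n)+c$ for $1\le j\le s$, and define

$$
R=\sum_{j\in\{0,2,\dots,s\}}(1+t)^{-a_1}(1-t)^{-a_j}.
$$

Suppose that $R\le1/(B+1)$. A term with $a_j\ge a_1$ would be at least $(1-t^2)^{-a_1}\ge1$, so answer $1$ is the only leader. Condition on the data, and let $j$ range over $0$ and the observed rivals. Then

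$$
1-P(n)\le\sum_j\Pr[G_j>G_1]\le\sum_j\mathbb E_G\,e^{t(G_j-G_1)}\le R\le\frac1{B+1}.
$$

By (1), $\mathrm{BF}(n)\ge B$, and so $\tau\le n$. Markov's inequality now gives

$$
\mathbb P[\tau>n]\le\mathbb P\bigl[R>1/(B+1)\bigr]\le(B+1)\,\mathbb ER. \tag{3}
$$

To bound $\mathbb ER$, apply (2) with $u=1/(1+t)$ and $v=1/(1-t)$. The identity also holds for $j=0$ if we set $p_0=0$ and $N_0(n)=0$. Since $p_1-p_j\ge2t$ and $p_1+p_j\le1$, the base of the power in (2) is

$$
1-\frac{tp_1}{1+t}+\frac{tp_j}{1-t}
=1-t\,\frac{(p_1-p_j)-t(p_1+p_j)}{1-t^2}\le1-t^2 .
$$

The $j$-th term of $R$ equals $u^{N_1(n)}v^{N_j(n)}$ times a constant. That constant is $(1-t^2)^{-c}\le2$ for $j\ge2$, and $(1+t)^{-c}(1-t)^{-\alpha}\le2^\alpha$ for $j=0$. Therefore

$$
\mathbb ER\le(2s+2^\alpha)(1-t^2)^n\le(2s+2^\alpha)\,e^{-n\Delta^2/4}.
$$

Together with (3), this proves the tail bound. The second claim follows by taking the least $n$ for which that bound is at most $\delta$. ∎
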